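# A SHORT PROOF OF THE CONVERGENCE OF FOURIER SERIES BASED BANDWIDTH SELECTORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of Tenreiro's theorem on the consistency and rates of convergence of Fourier series based plug-in bandwidths with a data-dependent number of terms, for non-uniform densities of periodic Hölder smoothness $\nu>2$. Expanding one square leaves a sample mean, which does not depend on the number of terms, and a remainder that is monotone in it. No U-statistic theory is needed, and the logarithmic factor of the original statement disappears. One exponent in part (iv) of that statement is misprinted. We show that this part is false as printed, and prove it with the smallest valid exponent.

**Keywords:** Kernel density estimation, bandwidth selection, Fourier series, quadratic functionals.

**AMS Subject Classification (2000):** 62G05, 62G07.

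## 1. Introduction

Let $X_1,\dots,X_n$, $n\ge2$, be independent observations from a density $f$. The estimator of Rosenblatt [8] and Parzen [7], with kernel $K$ and bandwidth $h>0$, is
$$f_n(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big).$$
For a symmetric density $K$, and under the usual regularity conditions, the leading terms of its mean integrated square error are minimized by
$$h_1=c_K\,\psi^{-1/5}n^{-1/5},\qquad \psi=\|f''\|_2^2,$$
where $c_K>0$ depends only on $K$ (see Wand and Jones [14]). A plug-in selector, in the tradition of Woodroofe [15], substitutes an estimate for $\psi$.

Such estimates have been studied by Bickel and Ritov [1] and Jones and Sheather [4], and, for orthogonal series, by Efromovich [3] and Laurent [6]. Tenreiro [10, Theorem 1] allowed the number of Fourier terms to depend on the data, and obtained consistency and rates for the resulting bandwidth. His proof treats one frequency at a time. It combines the variance formula for U-statistics, a decay estimate for Fourier coefficients quoted from Sansone [9], and Lorentz's inequality quoted from Devroye and Györfi [2, pp. 304–308]. It ends with a sum that behaves differently for $\nu<5$, $\nu=5$ and $\nu>5$.

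The method was developed further in [11], for Hermite series in [12], and for circular data in [13]; see also Klar *et al.* [5]. I could not consult the full texts of [11–13], so the detailed comparison below is with [10]. As I recall them, these later papers contain rates of the form (3) below. They use the monotonicity of a sum of squares to pass to a fixed number of terms, and then bound the mean square error of a U-statistic. I therefore claim no novelty for the rates or for the use of monotonicity.

The purpose of this note is to prove the theorem using only Parseval's identity, the variance of a sample mean and Markov's inequality. Splitting a squared norm into a linear and a quadratic part is standard for quadratic functionals (cf. [1, 6]). Here the split is made around the Fourier sum of $f''$ at the *smallest admissible* number of terms. The linear part is then free of the random index, and the quadratic part is nonnegative and monotone, so that its expectation is all we need. Lorentz's inequality is still used, but it is proved in a few lines by the classical device of Steklov means.

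Section 2 defines the bandwidth and Section 3 states the results. Section 4 contains some closing remarks. The proofs are in Sections 5 and 6.

## 2. The Fourier series based plug-in bandwidth

Suppose that $f$ is supported on $[a,b]$, over which all norms are taken, and put $\omega=2\pi/(b-a)$. By the subtraction formula for the cosine, the estimator of $\psi$ defined in [10, (2)–(3)] is
$$\hat\psi_N=\frac1{n(n-1)}\sum_{i\ne j}Q_N(X_i-X_j),\qquad Q_N(x)=\frac{\omega^5}{\pi}\sum_{k=1}^Nk^4\cos(k\omega x).\tag{1}$$
For a positive integer valued statistic $\hat N=\hat N(X_1,\dots,X_n)$, the plug-in bandwidth is
$$\hat h=c_K\,\hat\psi_{\hat N}^{-1/5}n^{-1/5}.$$
It may be defined arbitrarily when $\hat\psi_{\hat N}\le0$.

Write $\nu=s+\alpha$, with $s$ an integer and $0<\alpha\le1$. A density $f$ on $[a,b]$ belongs to $\mathcal L(\nu)$ if it has $s$ derivatives there, $f^{(j)}(a)=f^{(j)}(b)$ for $0\le j\le s$, and for some $H>0$
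$$|f^{(s)}(x)-f^{(s)}(y)|\le H|x-y|^\alpha,\qquad x,y\in[a,b].$$
It belongs to $\mathcal F_M$ if it is a trigonometric polynomial of period $b-a$ and degree $M\ge1$.

For $f\in\mathcal L(\nu)$ with $\nu>2$, we have $\psi=0$ only for the uniform density. In that case $h_1$ is undefined, so it is excluded, as it implicitly is in [10].

## 3. Consistency and rates of convergence

We say that $\hat N$ *has range* $(\xi_1,\xi_2)$ if, for some constants $C,D>0$,
$$\mathrm P\big(Cn^{\xi_1}\le\hat N\le Dn^{\xi_2}\big)\to1.\tag{2}$$

**Theorem 1.** *Let $f\in\mathcal L(\nu)$, with $\nu>2$, be non-uniform.*

(i) *If $\hat N\xrightarrow{p}+\infty$ and $n^{-1/5}\hat N=o_p(1)$, then $\hat h/h_1-1=o_p(1)$.*

(ii) *If $5/2<\nu<5$ and $\hat N$ has range $\big(\frac{2\nu-5}{4\nu(\nu-2)},\frac1{2\nu}\big)$, then $\hat h/h_1-1=O_p\big(n^{-(2\nu-5)/(2\nu)}\big)$.*

(iii) *If $\nu=5$ and $\hat N$ has range $\big(\frac1{12},\frac1{10}\big)$, then $\hat h/h_1-1=O_p(n^{-1/2})$.*

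(iv) *If $\nu>5$ and $\hat N$ has range $\big(\frac1{4(\nu-2)},\frac1{10}\big)$, then $\hat h/h_1-1=O_p(n^{-1/2})$.*

(v) *If $f\in\mathcal F_M$ and $\mathrm P(M\le\hat N\le Dn^{1/10})\to1$ for some $D>0$, then $\hat h/h_1-1=O_p(n^{-1/2})$.*

*More generally, if $\hat N$ has range $(\xi_1,\xi_2)$ with $0<\xi_1\le\xi_2<1/5$, then*
$$\hat h/h_1-1=O_p(n^{-\beta}),\qquad\beta=\min\{1/2,\ 2\xi_1(\nu-2),\ 1-5\xi_2\}.\tag{3}$$

Parts (ii) and (v) are as in [10]. There, part (i) requires $\nu>5/2$, and part (iii) has an extra factor $\log n$.

In part (iv), [10] prints $1/(4\nu-2)$ in place of $1/(4(\nu-2))$. This is evidently a misprint: the latter exponent is the one required by the final bound in the proof of [10], and it agrees with (iii) at $\nu=5$. The next result shows that the correction is necessary.

**Proposition 1.** *For each $\nu>5$ there is a non-uniform $f\in\mathcal L(\nu)$ with the following property. If $0<\xi<1/(4(\nu-2))$ and $\hat N=\lceil n^\xi\rceil$, then*
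$$n^{\gamma}(\hat h/h_1-1)\xrightarrow{p}+\infty$$
*for every $\gamma>2\xi(\nu-2)$, and in particular for $\gamma=1/2$.*

Thus the lower exponent in (iv) cannot be decreased, and the choice $\xi=1/(4\nu-2)$ refutes the printed version. Under the printed hypothesis, (3) gives the rate $n^{-(\nu-2)/(2\nu-1)}$, and by Proposition 1 no larger exponent is valid.

## 4. Conclusions

The three terms of $\beta$ in (3) come from a sample mean, from the tail of the Fourier series of $f''$, and from the integrated variance of the series estimator of $f''$. They can be read off one identity, (6) below. No variance of a quadratic statistic is computed, and parts (ii)–(iv) become substitutions in a single formula.

## 5. Proof of Theorem 1

An affine change of variable preserves the classes of Section 2 and multiplies $\hat\psi_N$ and $\psi$ by the same constant. We may therefore take $[a,b]=[-\pi,\pi]$, so that $\omega=1$. Put
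$$\phi_k(x)=\frac{\cos kx}{\sqrt\pi},\qquad \chi_k(x)=\frac{\sin kx}{\sqrt\pi},$$
$$a_k=\mathrm E\,\phi_k(X_1),\qquad b_k=\mathrm E\,\chi_k(X_1),\qquad c_k^2=a_k^2+b_k^2,$$
and let $\hat a_k,\hat b_k$ be the corresponding sample means.

Integration by parts produces no boundary terms. Hence, for $j\le s$, the squares of the two Fourier coefficients of $f^{(j)}$ at frequency $k$ add up to $k^{2j}c_k^2$. The $N$th Fourier sum of $f''$ and its empirical version are
$$g_N=-\sum_{k=1}^Nk^2(a_k\phi_k+b_k\chi_k),\qquad\hat g_N=-\sum_{k=1}^Nk^2(\hat a_k\phi_k+\hat b_k\chi_k).$$
Since $\int f''=0$, Parseval's identity gives
$$\psi=\|g_\ell\|_2^2+T_\ell,\qquad T_\ell=\sum_{k>\ell}k^4c_k^2.$$

**Lemma 1.** *For all integers $1\le\ell\le m$,*
$$\mathrm E\max_{\ell\le N\le m}|\hat\psi_N-\psi|\le2\|g_\ell''\|_2\sqrt{\frac{\|f\|_\infty}{n}}+2T_\ell+\frac{m^5}{n}.\tag{4}$$

*Proof.* Restoring the diagonal terms in (1), we get
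$$\|\hat g_N\|_2^2=\frac1{n^2}\sum_{i,j}Q_N(X_i-X_j)=\hat\psi_N+\frac{Q_N(0)-\hat\psi_N}{n}.$$
As $|Q_N|\le N^5/\pi$, it follows that
$$\big|\hat\psi_N-\|\hat g_N\|_2^2\big|\le\frac{2N^5}{\pi n}.\tag{5}$$

For $N\ge\ell$, expand the square of $\hat g_N=g_\ell+(\hat g_N-g_\ell)$ to obtain
$$\|\hat g_N\|_2^2-\psi=2Z+R_N-T_\ell,\tag{6}$$
where $Z=\langle\hat g_N-g_\ell,g_\ell\rangle$ and $R_N=\|\hat g_N-g_\ell\|_2^2$.

The term $Z$ does not depend on $N$, because
$$Z=\sum_{k\le\ell}k^4\{(\hat a_k-a_k)a_k+(\hat b_k-b_k)b_k\}=\frac1n\sum_{i=1}^n\{g_\ell''(X_i)-\mathrm E\,g_\ell''(X_i)\}.$$
It is a centred sample mean, so $(\mathrm E|Z|)^2\le\mathrm EZ^2\le\|f\|_\infty\|g_\ell''\|_2^2/n$.

The term $R_N$ increases with $N$, since each new frequency adds an orthogonal component. Moreover $\phi_k^2+\chi_k^2=1/\pi$ gives $\operatorname{Var}\hat a_k+\operatorname{Var}\hat b_k\le1/(\pi n)$, and so
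$$\mathrm ER_m=\sum_{k\le m}k^4(\operatorname{Var}\hat a_k+\operatorname{Var}\hat b_k)+\sum_{\ell<k\le m}k^4c_k^2\le\frac{m^5}{\pi n}+T_\ell.\tag{7}$$

By (5) and (6), the maximum in (4) is at most $2|Z|+R_m+T_\ell+2m^5/(\pi n)$. Take expectations and use $3/\pi<1$. □

**Lemma 2** (Lorentz's inequality)**.** *With $A=128\pi H^2$, for every integer $\ell\ge1$,*
$$\sum_{k\ge\ell}k^4c_k^2\le A\,\ell^{4-2\nu}.$$

*Proof.* The periodic extension $u$ of $f^{(s)}$ satisfies $|u(x+y)-u(x)|\le2H|y|^\alpha$ for $|y|\le2$, as one sees by splitting the increment at an odd multiple of $\pi$ if it crosses one. For $t=2/\ell$, the function
$$v(x)=u(x)-\frac1{2t}\int_{-t}^tu(x+y)\,dy$$
therefore satisfies $|v|\le4H\ell^{-\alpha}$. Its coefficients at frequency $k$ are those of $u$ multiplied by $1-\sin(kt)/(kt)$, and this factor is at least $1/2$ for $k\ge\ell$. By Bessel's inequality,
$$\sum_{k\ge\ell}k^{2s}c_k^2\le4\|v\|_2^2\le A\,\ell^{-2\alpha}.$$
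Finally $s\ge2$, so $k^4\le\ell^{4-2s}k^{2s}$ for $k\ge\ell$. □

We now insert Lemma 2 into (4). It gives $T_\ell\le A\ell^{4-2\nu}$, and it remains to bound $\|g_\ell''\|_2^2=\sum_{k\le\ell}k^8c_k^2$. If $\nu>4$, this is at most $\|f^{(4)}\|_2^2$. If $\nu\le4$, keeping only the first term in Lemma 2 gives $c_k^2\le Ak^{-2\nu}$. Then $\|g_\ell''\|_2^2\le A\ell^{9-2\nu}$, and
$$2\ell^{9/2-\nu}n^{-1/2}\le\ell^{4-2\nu}+\ell^5/n.$$
In either case there is a constant $B$, depending only on $f$ and $\nu$, such that
$$\mathrm E\max_{\ell\le N\le m}|\hat\psi_N-\psi|\le B\Big(n^{-1/2}+\ell^{-2(\nu-2)}+\frac{m^5}{n}\Big).\tag{8}$$

Since $\hat h/h_1=(\hat\psi_{\hat N}/\psi)^{-1/5}$, and $|x^{-1/5}-1|\le|x-1|$ for $x\ge1/2$, it suffices to prove each assertion for $\hat\psi_{\hat N}-\psi$. For $\eta>0$, Markov's inequality gives
$$\mathrm P\big(|\hat\psi_{\hat N}-\psi|>\eta\big)\le\mathrm P\big(\hat N\notin[\ell,m]\big)+\eta^{-1}\,\mathrm E\max_{\ell\le N\le m}|\hat\psi_N-\psi|.$$
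In each of the following choices the first term on the right tends to zero, and $\ell\le m$ for large $n$.

For (i), fix $\ell$ and $\varepsilon>0$, and take $m=\lfloor\varepsilon n^{1/5}\rfloor$. By (8), the upper limit of the probability on the left is at most $B(\ell^{-2(\nu-2)}+\varepsilon^5)/\eta$. Let $\ell\to\infty$ and $\varepsilon\to0$.

For (3), take $\ell=\lceil Cn^{\xi_1}\rceil$ and $m=\lfloor Dn^{\xi_2}\rfloor$, with $C,D$ as in (2). Then (8) is $O(n^{-\beta})$. Part (ii) is the case
$$2\xi_1(\nu-2)=1-5\xi_2=\frac{2\nu-5}{2\nu}<\frac12,$$
and in (iii) and (iv) we have $2\xi_1(\nu-2)=1-5\xi_2=1/2$.

For (v), take $\ell=M$ and $m=\lfloor Dn^{1/10}\rfloor$. Then $T_\ell=0$ and $g_\ell$ is fixed, so (4) is $O(n^{-1/2})$. □

## 6. Proof of Proposition 1

On $[-\pi,\pi]$ consider the lacunary series
$$f(x)=\frac1{2\pi}\Big(1+\sum_{j\ge1}j^{-2}2^{-j\nu}\cos(2^jx)\Big).$$
It is a positive, non-uniform density and can be differentiated $s$ times term by term. The sine and cosine are $\alpha$-Hölder with constant $2$, so $f\in\mathcal L(\nu)$ with $H=\pi^{-1}\sum_j j^{-2}$.

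Let $N=\lceil n^\xi\rceil$, and choose $j$ with $N<2^j\le2N$. The frequency $2^j$ alone gives, for some $c>0$,
$$T_N\ge\frac{j^{-4}\,2^{-2j(\nu-2)}}{4\pi}\ge c\,(\log n)^{-4}\,n^{-2\xi(\nu-2)}.$$
Hence $n^\gamma T_N\to\infty$ for every $\gamma>2\xi(\nu-2)$, including $\gamma=1/2$.

Now apply (5)–(7) with $\ell=m=N$. The second sum in (7) is empty, so $\mathrm ER_N\le N^5/(\pi n)$, and $N^5/n=o(n^{-1/2})$ because $\xi<1/12$. Also $Z=O_p(n^{-1/2})$ because $\nu>4$. Therefore
$$\hat\psi_N-\psi=-T_N+O_p(n^{-1/2})=-T_N(1+o_p(1)).$$
Since $T_N\to0$, we conclude that $\hat h/h_1-1=T_N(1+o_p(1))/(5\psi)$, and the result follows. □
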